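# The Optimal Regret of Non-Stationary Bandits with Auto-Regressive Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the auto-regressive (AR) bandit of Chen, Golrezaei and Bouneffouf, the expected rewards of $k$ arms follow independent truncated AR-1 processes with correlation $\alpha$ and noise level $\sigma$. The learner competes with the best arm of each round. Their main theorem bounds the per-round regret by $\widetilde O(k^3\alpha^2\sigma^2)$ when $\alpha\ge 1/2$ and $k=O(1/(1-\alpha))$. We determine the optimal regret up to absolute constants, simultaneously for all $k$, $\alpha$, $\sigma$ and truncation levels $R$. It is attained by an index rule whose confidence bound is built backward in time. In the regime analyzed by Chen et al., and with $N=R/(\alpha\sigma)$ large, the optimal regret has order $k\alpha^2\sigma^2R^{-1}\log N\log(N/k)$ until $k$ reaches $N/\sqrt{\log N\log\log N}$. Beyond that point it saturates at order $\alpha\sigma\sqrt{\log N\log\log N}$. Different rates hold when mean reversion dominates truncation.

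## 1. Introduction

In recommendation, advertising and pricing, the value of an action keeps moving after it has been measured. A bandit algorithm for such problems can never stop exploring. The basic question is how much it must lose per round in the long run.

Chen et al. (2023) posed this question for AR-1 rewards. For $\alpha\ge1/2$ and $k=O(1/(1-\alpha))$, their Theorem 3 bounds the regret of their algorithm AR2 by $k^3\alpha^2\sigma^2$ times three logarithmic factors. The proof treats constant $R$ and $\sigma=\Omega(\sqrt{1-\alpha})$. They also give a lower bound, which they evaluate as $\Omega(k\alpha^2\sigma^2)$ for $\alpha$ near one. Two difficulties stand between these bounds and a full answer.

1. With many arms, requests for exploration compete for one pull per round. Serving them in a queue creates delays that grow with $k$.
2. With many arms, overlooking the best arm is cheap, because the runner-up is close. Confidence bounds that hold for all arms at once are then too wide. A lower bound must also cover algorithms that neglect most arms on purpose.

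This paper resolves both difficulties.

### 1.1 Main Contributions

We give an explicit rate (Definition 2) and prove that no algorithm beats it by more than an absolute constant factor (Theorem 1). We then give an algorithm, BackUCB, that attains it (Theorem 2). In particular, the factor $k^3$ becomes $k$, one logarithm disappears, and the restrictions on $k$ and $\alpha$ are removed (Corollary 1).

The table evaluates the rate in two regimes (Corollaries 2 and 3). Here $\delta=1-\alpha^2$ and $\nu=\alpha\sigma/\sqrt\delta$, and $N=\min\{R,\nu\}/(\alpha\sigma)$ is large.

| Regime | Number of arms | Order of the optimal regret |
|---|---|---|
| $R=O(\nu)$ | $k\le N/\sqrt{\log N\log\log N}$ | $k\alpha^2\sigma^2R^{-1}\log N\,\log(N/k)$ |
| $R=O(\nu)$ | all larger $k$ | $\alpha\sigma\sqrt{\log N\log\log N}$ |
| $R\ge2\nu\sqrt{\log k}$ | $k\le\delta^{-0.9}$ | $\nu\delta\log N\,\big(\sqrt{\log k}\,\log N+k/\sqrt{\log k}\big)$ |
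| $R\ge2\nu\sqrt{\log k}$ | $k\ge1/\delta$ | $\nu\log(k\delta\log N)/\sqrt{\log k}$ |

The first two rows cover the regime of Chen et al. They show that the order $k\alpha^2\sigma^2$ cannot be achieved with few arms, and that it stops being a lower bound with many.

### 1.2 Related Work

Besides Chen et al. (2023), the closest work is Slivkins and Upfal (2008), who introduced steady state regret for reflected Brownian arms. When a pull reveals the state and the number of arms is moderate, they obtain bounds $\widetilde O(k\sigma^2)$ and $\Omega(k\sigma^2)$. Linear dependence on $k$ up to logarithms is therefore due to them in that model. Our results close the logarithmic gap in the AR model, allow mean reversion, and hold uniformly in $k$.

Kuhn et al. (2015) study index policies for Gaussian AR arms. Grünewälder and Khaleghi (2019), Liu et al. (2023), Min and Russo (2023) and Gornet and Sinopoli (2024) bound regret for related Gaussian or general non-stationary environments. Piray (2026) evaluates an index for restless Gaussian arms numerically. To our knowledge, none of these works gives matching bounds for the present model.

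We borrow several ideas. Our index modifies the mod-UCB benchmark of Chen et al. Iterated-logarithm bonuses appear in Jamieson et al. (2014), and subsampling of arms in Berry et al. (1997) and Bayati et al. (2020). Splitting Bayesian regret at a confidence bound follows Russo and Van Roy (2014). Charging a pull to the time between pulls follows Slivkins and Upfal and Chen et al. Our single-arm estimates use the duality of Siegmund (1976). Per-arm potentials for restless bandits appear in Guha et al. (2010).

## 2. Preliminaries

**Rewards.** There are $k\ge2$ arms, and $\alpha\in(0,1)$, $\sigma>0$ and $R>0$ are known. Pulling arm $i$ at round $t$ returns $R_i(t)=r_i(t)+\sigma Z_i(t)$, where the $Z_i(t)$ are independent standard Gaussians. Whether or not the arm is pulled, $r_i(t+1)$ is the projection of $\alpha R_i(t)$ onto $[-R,R]$. As in Chen et al., the arms are independent and in steady state. We extend them to all $t\in\mathbb Z$.

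**Feedback and regret.** An algorithm chooses $I_t$ using its past observations and private randomness.

**Definition 1 (Steady state regret).** The regret of an algorithm $\mathcal A$ is
$$\mathrm{Reg}_{\mathcal A}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[\max_i r_i(t)-r_{I_t}(t)\big],$$
and $\mathrm{Reg}^\star=\inf_{\mathcal A}\mathrm{Reg}_{\mathcal A}$.

We assume $\alpha\sigma\le R$. The opposite case is elementary and is settled in Remark 1 of Appendix C.

**Normalization.** Put $\delta=1-\alpha^2$, $s=\sqrt\delta$, $\nu=\alpha\sigma/s$ and $b=R/\nu$. The state $X_i=r_i/\nu$ moves to the projection of $\alpha X_i+sZ_i$ onto $[-b,b]$. Let $P$ be its kernel, $\pi$ its stationary law, and $q(y)=\pi([y,\infty))$. The kernel is stochastically monotone. Define
$$h=\min\{b,1\},\quad \ell=\min\{b,1/b\},\quad N=h/s\ge1,\quad\Lambda=\log(16N),\quad v_a=1-\alpha^{2a}.$$
Note that $1-\alpha^a\le v_a\le a\delta$, and that $v_a\ge a\delta/2$ when $a\delta\le1$.

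A pull at round $\tau$ reveals $X_i(\tau+1)$. If this is the last pull of $i$ before round $t$, the arm has *age* $a=t-\tau-1$ and *record* $x=X_i(t-a)$. Given the history, $X_i(t)$ has law $P^a(x,\cdot)$.

**The rate.** Let $\phi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Let $f$ and $\bar F$ be the density and upper tail of a standard Gaussian conditioned to $[-b,b]$. For real $r\ge1$, define $u_r$ and $w_r$ by
$$\bar F(u_r)=\frac1{2r},\qquad w_r=\frac1{rf(u_r)}.$$
Roughly, $u_m$ is the level of the best of $m$ arms and $w_m$ is its lead.

**Definition 2 (Rate).** For an integer $2\le m\le k$ and a real $L\ge1$, let
$$\Gamma(m,L)=(u_k-u_m)+w_me^{-L}+\underbrace{\frac{\delta\Lambda(L+\log\Lambda)}{w_m}}_{\Gamma_{\rm near}}+\underbrace{\frac{m\delta u_m}{\log(1+u_m^2/L)}}_{\Gamma_{\rm far}},$$
and let $\Gamma^\star=\min\{u_k,\ \min_{m,L}\Gamma(m,L)\}$.

The four terms are the costs of keeping only $m$ arms, missing the leader with probability $e^{-L}$, checking arms near the leader, and checking typical arms.

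**Conventions.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. A variable $\zeta\ge0$ is *sub-Gaussian* if $\mathbb P(\zeta>\lambda)\le Ce^{-c\lambda^2}$ for all $\lambda\ge0$.

## 3. Regret Lower Bound

**Theorem 1 (Regret lower bound).** Every algorithm satisfies $\mathrm{Reg}_{\mathcal A}\ge c\,\nu\,\Gamma^\star$.

The proof is in Appendix B. It reads off $m$ and $L$ from the regret of the given algorithm and then uses two arguments. An algorithm that rarely misses the leader must revisit arms at every distance from it, which produces the dependence on $L$. An algorithm that often misses the leader must still replace the good arms that drift away. An exact identity for this flow produces the factor $\log\Lambda$, however many arms are available.

## 4. Algorithm BackUCB

Fix a sufficiently large absolute constant $C_*$. For $v>0$, let
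$$\beta(v)=L+\log\big(1+\log_+(h^2/v)\big),\qquad\psi(v)=C_*\sqrt{v\beta(v)},$$
and let $\psi(0)=0$. The function $\beta$ is nonincreasing and $\psi$ is nondecreasing. An arm with record $x$ and age $a$ has index
$$U(x,a)=\max\{V,\ \alpha^{-2a}V\},\qquad\text{where } V=\alpha^ax+\psi(v_a).$$

> **Algorithm 1: BackUCB$(m,L)$.**
> 1. Keep arms $1,\dots,m$ and pull each of them once.
> 2. In every later round, pull a kept arm with the largest index.

**The backward bound.** The quantity $V$ is an ordinary forward confidence bound. However, the arm we need to cover is the current leader, and its past is atypical. An arm now at a high level $y$ was near $\alpha^ay$ some $a$ rounds ago, so its forward prediction is only $\alpha^{2a}y$. The factor $\alpha^{-2a}$ corrects this bias.

**No queue.** The rule needs no triggered set, alternation or restart. Competition between arms is resolved by the index itself.

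## 5. Regret of Algorithm BackUCB

**Theorem 2.** For all integers $2\le m\le k$ and all $L\ge1$, BackUCB$(m,L)$ has regret at most $C\nu\,\Gamma(m,L)$. Every algorithm has regret at most $C\nu u_k$. Together with Theorem 1, this gives
$$\mathrm{Reg}^\star\asymp\nu\,\Gamma^\star,$$
with constants independent of $k,\alpha,\sigma$ and $R$.

The following consequences are proved in Appendix C.

**Corollary 1.** BackUCB$(k,2\Lambda)$ has regret at most $Ck\alpha^2\sigma^2\Lambda^2/\min\{R,\nu\}$.

**Corollary 2 (Truncation dominates).** Suppose $R\le B\nu$ and $N\ge16$, and let $k^\star=N/\sqrt{\Lambda\log\Lambda}$. With constants depending only on $B$,
$$\mathrm{Reg}^\star\asymp\begin{cases}k\alpha^2\sigma^2R^{-1}\Lambda\log(N/k),&k\le k^\star,\\ \alpha\sigma\sqrt{\Lambda\log\Lambda},&k\ge k^\star.\end{cases}$$

**Corollary 3 (Mean reversion dominates).** Suppose $R\ge2\nu\sqrt{\log k}$ and $\delta$ is below a small absolute constant. Then
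$$\mathrm{Reg}^\star\asymp\begin{cases}\nu\delta\Lambda\big(\Lambda\sqrt{\log k}+k/\sqrt{\log k}\big),&k\le\delta^{-0.9},\\ \nu\log(k\delta\Lambda)/\sqrt{\log k},&k\ge1/\delta.\end{cases}$$

## 6. Proof of Theorem 2

We bound four losses in turn: discarding arms, missing the leader, pulling recently seen arms, and pulling old arms. We work in normalized units and use the single-arm estimates of Lemmas 3–5 in Appendix A.

Any algorithm loses at most $2\mathbb E\max_i|X_i|\lesssim\min\{b,\sqrt{\log k}\}\lesssim u_k$ per round. If $\delta>1/2$, then $u_m^2\le2\log m$ gives $\Gamma_{\rm far}\gtrsim u_m$, so $\Gamma(m,L)\gtrsim u_k$. We may therefore assume $\delta\le1/2$, and then $\alpha^{-2a}\le e^{2a\delta}$.

Put $D=u_m$, $\theta=1+D/\sqrt L$ and $K=m\delta L/D$. Since $(1+r)^{8/5}\log(1+r^2)\lesssim r^2$ for $r>0$,
$$K\theta^{8/5}\lesssim\Gamma_{\rm far}.\tag{1}$$

**Step 1: Discarded arms.** Replacing the best of $k$ arms by the best of $m$ costs
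$$\int_{-b}^b\big[(1-q)^m-(1-q)^k\big]dy=\sum_{r=m}^{k-1}\int_{-b}^bq(1-q)^r\,dy.$$
On $[0,b-s]$ we have $q\asymp\bar F$, so this range contributes $O(w_r/r)$ to the $r$th term by Lemma 3(d). The range $[-b,0]$ contributes $O(2^{-r}h)=O(w_r/r)$. These terms sum to $O(u_k-u_m)$.

The range $[b-s,b]$ contributes at most $s(1-m/k)$ in total. Since $s\le w_m+\delta/w_m$, Lemma 3(a) bounds this by $2(u_k-u_m)+\Gamma_{\rm near}$.

From now on only the kept arms are considered. Write $X^\star=\max_{i\le m}X_i$ and $\Delta(t)=X^\star(t)-X_{I_t}(t)$.

**Step 2: Missed leaders.** Define
$$\widetilde X_i(t)=\inf_{a\ge0}U(X_i(t-a),a)\le X_i(t).$$
These processes are stationary, independent across arms, and unaffected by the algorithm. The index of arm $i$ is always at least $\widetilde X_i(t)$.

**Lemma 1 (Coverage).** For $y\in[0,b]$, we have $\mathbb P(\widetilde X_i<y\le X_i)\le\frac14e^{-L}q(y)$. Moreover, $\mathbb E[X_i-\widetilde X_i]\lesssim he^{-L}$.

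The proof is in Appendix D. The factor $q(y)$ is what removes the need for a union bound over arms.

Let $\widetilde X^\star=\max_i\widetilde X_i$ and $\tilde q(y)=\mathbb P(\widetilde X_i\ge y)$. Lemma 1 gives $\tilde q\ge3q/4$ on $[0,b]$, and hence $\tilde q\ge3/8$ below zero. Thus
$$\mathbb E[X^\star-\widetilde X^\star]\le\int m(q-\tilde q)(1-\tilde q)^{m-1}dy\lesssim e^{-L}\Big(\int_0^bmqe^{-mq/4}dy+m(5/8)^mh\Big).$$
Splitting the integral at $b-s$ bounds the right side by $Ce^{-L}(w_m+s)\lesssim w_me^{-L}+\Gamma_{\rm near}$.

Call a round *charged* if $\Delta>2(X^\star-\widetilde X^\star)$. The last display bounds the cost of all other rounds. The pulled arm has index at least $\widetilde X^\star$. So in a charged round, its record $x$ and age $a$ satisfy
$$0<\Delta(t)\le2\big(U(x,a)-X_{I_t}(t)\big).\tag{2}$$
In particular $a\ge1$.

**Step 3: Recently seen arms.** Fix a power of two $n\le N^2$. Put $\eta=s\sqrt n\le h$ and $\beta_\eta=\beta(\eta^2)$. Let $c_\eta$ be the per-round cost of charged pulls with age in $[n,2n)$.

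Cut time into blocks of $n$ rounds and shift one block to $[2n,3n)$. Let $\zeta_i$ be the variable of Lemma 5(b) for arm $i$ on $[0,3n]$, and put
$$G_i=|X_i(0)|+\zeta_i+\sqrt{\beta_\eta}.$$
Then $|X_i(t)-X_i(0)|\le3\eta G_i$ on $[0,3n]$. Also $U(x,a)-x\lesssim\eta(|x|+\sqrt{\beta_\eta})$ for $a<2n$. By (2), a charged pull of $i$ with age in $[n,2n)$ costs $O(\eta G_i)$. Each arm has at most one such pull in the block. Since $\eta/n=\delta/\eta$,
$$c_\eta\lesssim m\delta\sqrt{\beta_\eta}/\eta.\tag{3}$$

For small $\eta$ we use the fact that such a pull requires a near tie. Let $J$ be a best arm at time $0$. A pull of $j\ne J$ of this kind forces
$$0\le X_J(0)-X_j(0)\le C\eta(G_j+G_J).$$
A pull of $J$ of this kind forces the same for some $j\neq J$, because $\Delta>0$ means that some arm has overtaken $J$.

Let $X\sim\pi$, and let $Y$ be the maximum of $m-1$ further independent copies. If $\eta$ is below a small absolute constant, the near tie lets us replace $|X_j(0)|$ by $|X_J(0)|$ in $G_j+G_J$, at the cost of a factor two. Summing over $j$ gives
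$$c_\eta\lesssim\frac{m\delta}\eta\,\mathbb E\big[G\,\mathbf 1\{0\le Y-X\le C\eta G\}\big],\qquad G=|Y|+\zeta+\sqrt{\beta_\eta},$$
where $\zeta$ is sub-Gaussian and independent of $(X,Y)$.

**Lemma 2 (Near ties).** For $g\ge s$ and $|y|\le b$,
$$\pi([y-g,y])\lesssim gf(y)+g^2/(h^2+y^2).$$
Moreover, $\mathbb E|Y|\lesssim D$, $\ \mathbb Ef(Y)\lesssim1/(mw_m)$, and $\mathbb E(h^2+Y^2)^{-1}\lesssim D^{-2}$.

The proof is in Appendix D. Integrating over $X$ first, we obtain
$$c_\eta\lesssim m\delta\,\mathbb E\big[(Y^2+\beta_\eta)f(Y)\big]+m\delta\eta\,(D+\sqrt{\beta_\eta})^3/D^2.\tag{4}$$

Let $\eta_0=cDL^{-1/2}\theta^{-3/2}\le c$, with $c$ small. We use (4) for $\eta\le\eta_0$ and (3) for $\eta>\eta_0$.

There are $O(\Lambda)$ scales, and $\beta_\eta\lesssim L+\log\Lambda$ at each of them. Splitting according to whether $Y^2\le8\log\Lambda$ gives
$$\Lambda Y^2f(Y)\lesssim\Lambda(\log\Lambda)f(Y)+(h^2+Y^2)^{-1/2}.$$
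So the first terms of (4) sum to $O(\Gamma_{\rm near}+m\delta/D)$, and $m\delta/D\le K$.

Since $h\lesssim D$, we also have $\beta_\eta\lesssim L\,(\theta\max\{1,\eta_0/\eta\})^{1/10}$. The second terms of (4) are therefore dominated by a geometric series, with sum
$$O\big(m\delta\eta_0L^{3/2}\theta^3/D^2\big)=O(K\theta^{3/2}).$$
The terms (3) sum to $O(m\delta\sqrt L\,\theta^{1/20}/\eta_0)=O(K\theta^{8/5})$. By (1), $\sum_\eta c_\eta\lesssim\Gamma_{\rm near}+\Gamma_{\rm far}$.

**Step 4: Old arms.** The remaining ages are at least $n_1$, the least power of two exceeding $N^2$. Put $n_2=n_1$ if $D^2\le L$, and $n_2=\max\{n_1,\lceil(\log\theta)/(4\delta)\rceil\}$ otherwise. In both cases $n_2\delta\gtrsim\log(1+D^2/L)$. In the first case this is because $D^2/L\le h^2$.

Each arm has at most one pull of age at least $n_2$ in a block of $n_2$ rounds. By Lemma 5(c), these pulls cost at most
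$$\frac{2m}{n_2}\,\mathbb E\max_{i\le m,\ 0\le t\le n_2}|X_i(t)|\lesssim\frac m{n_2}\min\big\{b,\sqrt{\log(m(1+n_2\delta))}\big\}\lesssim\frac{mD}{n_2}\lesssim\Gamma_{\rm far}$$
per round.

Ages in $[n_1,n_2)$ occur only if $D^2>L$, and then $h=1$. By (2), a charged pull of arm $i$ with such an age costs
$$O\big(\sqrt\theta\,(|X_i(t-a)|+\sqrt L)+|X_i(t)|\big).$$
For a fixed arm, the rounds $t$ of these pulls are at least $n_1\asymp1/\delta$ apart, and so are the rounds $t-a$. Lemma 5(c) bounds their per-round cost by $Cm\delta\sqrt{\theta L}\lesssim K\theta^{3/2}\lesssim\Gamma_{\rm far}$.

The first $m$ rounds do not affect the limit. Adding the four steps and multiplying by $\nu$ proves the theorem. ∎

## 7. Conclusion and Future Directions

We have determined the optimal steady state regret of the truncated AR-1 bandit up to absolute constants, for all parameter values. We did not optimize these constants, and the algorithm uses the known, common values of $\alpha$ and $\sigma$. It remains open whether the same rate can be reached with unknown parameters, and what replaces it for heterogeneous arms. AR-$p$ rewards will need further ideas, since one pull no longer reveals the state.

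## Appendix A. Steady State Distribution and Transition Estimates

All estimates below concern the discrete truncated chain itself. No diffusion approximation is used.

**Lemma 3 (Quantiles).**

(a) We have $du_r/dr=w_r/(2r)$ and $w_r\asymp\min\{b-u_r,1/(1+u_r)\}$. The function $w_r$ is nonincreasing, $rw_r$ is nondecreasing, and $h/r\lesssim w_r\lesssim h$. Hence $u_k-u_m\ge\frac12w_m(1-m/k)$, and $u_{r'}-u_r\asymp w_r(r'-r)/r$ for $r\le r'\le2r$.

(b) We have $u_r\le\sqrt{2\log r}$, and $u_r\asymp\min\{b,\sqrt{\log r}\}$ for $r\ge\sqrt2$.

(c) On $[-b,b]$, $\bar F(y)\asymp\bar\Phi(y)\min\{1,(b-y)/\ell\}$. Also $\bar\Phi(b)\asymp\ell f(b)$, and $f\asymp f(b)$ on $[b-\ell,b]$.

(d) For each fixed $c>0$, $\int_0^br\bar Fe^{-cr\bar F}dy\lesssim w_r$.

*Proof.* For (a), differentiate the definition of $u_r$. Then use $w_r=2\int_0^{b-u_r}e^{-u_rz-z^2/2}dz$ and $rw_r=1/f(u_r)$.

For (b), the upper bound follows from $\bar F(y)\le\bar\Phi(y)\le\frac12e^{-y^2/2}$ for $y\ge0$. If $u_r\le b/2$, then $u_r\ge\frac12w_r\log r\gtrsim\min\{b,1/(1+u_r)\}\log r$. This gives the lower bound.

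Part (c) is immediate for $b\le1$. For $b>1$, use $\bar F(y)\asymp\bar\Phi(y)-\bar\Phi(b)$ and the fact that $\phi/\bar\Phi\asymp b$ on $[b-\ell,b]$.

For (d), substitute $y=u_v$ and use $w_v\le w_r\max\{1,r/v\}$. ∎

**Lemma 4 (Steady state).** The law $\pi$ is symmetric. It has a density $p\asymp f$ on $(-b,b)$ and atoms of mass $\pi_b\asymp\min\{s,\ell\}f(b)$ at $\pm b$. Consequently, for $y\le b$,
$$q(y)\asymp\bar\Phi(y)\,\omega(y),\qquad\omega(y)=\min\{1,(b-y+s)/\ell\}.$$
In particular $q\gtrsim\bar F$, and $q\asymp\bar F$ on $[-b,b-s]$.

*Proof.* Doeblin's condition gives a unique stationary law, which is therefore symmetric. The untruncated transition density $Q(x,y)=\phi((y-\alpha x)/s)/s$ is reversible with respect to $\phi$. So the bounded function $\varrho=p/\phi$ satisfies
$$\varrho(y)=\int_{-b}^bQ(y,x)\varrho(x)dx+\frac{\pi_b}{\phi(b)}\big[Q(y,b)+Q(y,-b)\big].$$
Run the untruncated chain $X'$ from $y$ until its exit time $\tau$ from $(-b,b)$. Put $z_j^\pm=(b\mp\alpha X'_j)/s$. Iterating the equation, and summing the exit probabilities, gives
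$$\varrho(y)=\frac{\pi_b}{s\phi(b)}\,\mathbb E\sum_{j<\tau,\,\pm}\phi(z_j^\pm),\qquad\mathbb E\sum_{j<\tau,\,\pm}\bar\Phi(z_j^\pm)=1.$$

We claim that the first expectation has order $\mu=1+sb$. The lower bound holds because $z_j^\pm\ge sb/2$ and $\phi(z)\asymp(1+z)\bar\Phi(z)$ for $z\ge0$. The same comparison shows that terms with $z_j^\pm\le C'\mu$ contribute $O(C'\mu)$.

Suppose $z_j^+\le r$, where $r\ge\mu$. A noise value $Z\ge2\mu$ either causes an exit or lowers $z^+$ by at least $\mu$. So the chain exits within $\lceil r/\mu\rceil$ steps with probability at least $e^{-C\mu r}$. The expected number of such times $j<\tau$ is thus at most $e^{C\mu r}$, and likewise for $z^-$. The remaining terms contribute at most $2\sum_{r\ge C'\mu}\phi(r-1)e^{C\mu r}$, which is $O(1)$ for a large constant $C'$. This proves the claim.

Normalizing, and using $s\le h$, gives $p\asymp f$ and $\pi_b\asymp sf(b)/\mu\asymp\min\{s,\ell\}f(b)$. The rest follows from Lemma 3(c). ∎

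For one arm, put $S_a=\sum_{j=1}^a\alpha^{j-1}sZ(-j)$. We may write $S_a=B(v_a)$ for a standard Brownian motion $B$ on $[0,1]$.

**Lemma 5 (Paths).**

(a) $\min_{0\le j\le a}S_j\le X(0)-\alpha^aX(-a)\le\max_{0\le j\le a}S_j$.

(b) $\max_{0\le t\le n}|X(t)-\alpha^tX(0)|\le s\sqrt n\,\zeta$, where $\zeta$ is a sub-Gaussian function of $Z(0),\dots,Z(n-1)$.

(c) In steady state, $\mathbb P(\max_{0\le t\le n}|X(t)|>\lambda)\lesssim(1+n\delta)e^{-c\lambda^2}$.

*Proof.* If $j<a$ is the smallest index with $X(-j)=-b$, then $X(0)\le-\alpha^jb+S_j\le\alpha^aX(-a)+S_j$. If there is no such index, then $X(0)\le\alpha^aX(-a)+S_a$. Symmetry completes (a).

Summation by parts gives (b) with $\zeta=2n^{-1/2}\max_{t\le n}|\sum_{0\le j<t}Z(j)|$. For (c), apply (b) on blocks of length $\lceil1/\delta\rceil$ and use $q\lesssim\bar\Phi$. ∎

**Lemma 6 (The past of a high arm).** For $y\in[0,b]$, $\eta\in[s,h]$ and $\lambda\ge0$,
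$$\mathbb P\big(\exists a:\ v_a\le\eta^2,\ \alpha^aX(-a)<\alpha^{2a}y-\lambda\eta\ \big|\ X(0)\ge y\big)\lesssim e^{-c\lambda^2}.$$

*Proof.* Let $W_a=\alpha^{-a}(y-S_a)$, and let $\tau$ be its exit time from $(-b,b]$. By induction, for $a\le\tau$ we have $X(0)\ge y$ if and only if $X(-a)\ge W_a$. Also, $X(-a)$ is independent of $S_1,\dots,S_a$.

Hence, given $X(0)\ge y$, the stopped process $W$ is Markov, with transition density proportional to $\phi((z-\alpha z')/s)q(z')$. This kernel has monotone likelihood ratios. So $\widehat W_a=\max\{W_{a\wedge\tau},-b\}$ is a stochastically monotone chain under the conditioning, and $X(-a)\ge\widehat W_a$ for all $a$. It suffices to bound the event with $\widehat W_a$ in place of $X(-a)$.

By monotonicity we may lower $y$ to $\min\{y,b-\eta\}$, at the cost of replacing $\lambda$ by $\lambda-1$. So assume $y\le b-\eta$.

Let $\tau'$ be the first $a$ with $v_a\le\eta^2$ and $S_a-v_ay>\lambda\eta$. The event implies $\tau'<\infty$ and $\tau'\le\tau$. Indeed, since $y\ge0$, a violation after absorption at $-b$ implies one at the time of absorption. The conditional probability is therefore at most $\mathbb E[\mathbf 1\{\tau'<\infty\}q(W_{\tau'})]/q(y)$.

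Now $\bar\Phi(W_a)=\mathbb P(B(1)\ge y\mid S_1,\dots,S_a)$. By Lemma 4, our bound is at most a constant times
$$\mathbb E\big[\mathbf 1\{\tau'<\infty\}\,\omega(W_{\tau'})/\omega(y)\ \big|\ B(1)\ge y\big].\tag{5}$$
Under this conditioning, $B(v)-vy$ is a Brownian bridge plus $v(B(1)-y)$, and $B(1)-y$ is sub-Gaussian. So $\Xi=\eta^{-1}\max_{v\le\eta^2}(B(v)-vy)$ is sub-Gaussian.

If $\eta\ge\ell/2$, then $\omega(y)\ge1/2$. Otherwise $\eta b\le1$ and $\alpha^{-\tau'}\le2$, so
$$y-W_{\tau'}=(1-\alpha^{\tau'})y+\alpha^{-\tau'}(S_{\tau'}-v_{\tau'}y)\le\eta(1+2\Xi).$$
In both cases $\omega(W_{\tau'})/\omega(y)\le2+2\Xi$. Since $\tau'<\infty$ implies $\Xi>\lambda$, the quantity (5) is $O(e^{-c\lambda^2})$. ∎

**Lemma 7 (Transitions).** Let $x,y\in[-b,b]$.

(a) For $n\ge1$,
$$P^n(x,[y,b])\ge\bar\Phi\Big(\frac{y-\alpha^nx}{\sqrt{v_n}}\Big)\Big(1-e^{-2\alpha^n(b-x)(b-y)/v_n}\Big).$$

(b) For $n\ge0$,
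$$P^n(x,[y,b])\lesssim\frac{q(y)}{f(b)\min\{s\sqrt{n+1},\ell\}}.$$

(c) Let $2\le D\le b$ and $n=2\lceil8(\log D)/\delta\rceil$. If $x\le D^2$, $0\le y\le D$ and $j\ge n$, then $P^j(x,[y,b])\lesssim q(y)$.

*Proof.* (a) If $X(-n)=x$, then $X(0)\ge\min\{\alpha^nx+S_n,\ \min_{j<n}(\alpha^jb+S_j)\}$. So it is enough that $B(v_n)\ge y-\alpha^nx$ and that $B$ stays above the convex curve $y-b\sqrt{1-v}$ on $[0,v_n]$. For the latter, it is enough to stay above the chord of this curve. The distances to the chord at the two ends are $b-y$ and at least $\alpha^n(b-x)$. The crossing formula for a Brownian bridge gives the claim.

(b) By monotonicity we may take $x=b$, and $P^n(b,[y,b])$ is nonincreasing in $n$. The strong Markov property gives
$$q(y)\ge\mathbb P_\pi(X\text{ visits }b\text{ during }[0,n])\,P^n(b,[y,b]).$$
Let $\eta=\min\{s\sqrt{n+1},\ell\}$. If $\eta\le2s$, the visiting probability is at least $\pi_b\gtrsim\eta f(b)$.

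Otherwise put $n'=\lfloor\eta^2/\delta\rfloor-1\le n$. The chain starts above $b-\eta$ with probability $\gtrsim\eta f(b)$. Over $n'$ steps, the untruncated drift is at most $\eta^2b\le\eta$, and the noise has variance of order $\eta^2$. The chain therefore visits $b$ with conditional probability at least $c$.

(c) We may assume $x\ge0$. The law of $|\alpha x+sZ|$ increases stochastically with $|x|$. By induction, $|X(i)|$ is stochastically dominated by $|\alpha^ix+\sqrt{v_i}Z|$. For $i\ge n/2$ we have $\alpha^ix\le D^{-2}$. Hence $P^i(x,[z,b])\lesssim\bar\Phi(z)$ for all $z\le\min\{2D,b\}$.

If $b\ge2D$, then $\bar\Phi(y)\asymp q(y)$ and we are done. Otherwise $P^i(x,[z,b])\lesssim q(z)+\bar\Phi(b)$ for every $z\le b$. Take $i=j-n/2$ and integrate over the level sets of the increasing function $P^{n/2}(\cdot,[y,b])$. This gives
$$P^j(x,[y,b])\lesssim q(y)+\bar\Phi(b)P^{n/2}(b,[y,b]),$$
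which is $O(q(y))$ by (b) and Lemma 3(c). ∎

## Appendix B. Missing Proof of Section 3

Fix an algorithm and any $\rho>\mathrm{Reg}_{\mathcal A}/\nu$. We show that $\rho\gtrsim\Gamma^\star$. In this appendix $X^\star=\max_{i\le k}X_i$, $\ Y_i=\max_{j\ne i}X_j$ and $\Delta=X^\star-X_I$, where $I$ is the pulled arm.

Write $\overline{\mathbb E}$ for the limit of $T^{-1}\sum_{t\le T}\mathbb E$ along a fixed free ultrafilter, and $\overline{\mathbb P}$ for the corresponding frequency. This limit is linear, monotone and shift invariant on bounded sequences, and $\overline{\mathbb E}\Delta\le\rho$.

Let $(x,a)$ be the record and age of the pulled arm. First pulls do not affect averages and are ignored. Note that $\overline{\mathbb E}[a+1]\le k$.

**Lemma 8 (Flow identity).** For an interval $A$, put $p_j=P^j(x,A)$ and $T_n=\sum_{j=n}^{n+a}p_j$. Then $\overline{\mathbb E}[T_n-T_0]=0$ for every $n\ge1$, and
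$$T_n-T_0=\sum_{j=\max\{n,a+1\}}^{n+a}p_j-\sum_{j<\min\{n,a+1\}}p_j.\tag{6}$$

*Proof.* Equation (6) follows by cancelling common terms. Let $g=\sum_{j<n}P^j\mathbf 1_A$. The sum of $g$ over the records of all arms is bounded. Its conditional expected change in one round is $P^{a+1}g(x)-g(x)=T_n-T_0$. Averaging proves the identity. ∎

For the next lemma, number the rounds of a window $0,\dots,n$. Let $\mathcal G_i$ be generated by all randomness except $Z_i(0),Z_i(1),\dots$.

**Lemma 9 (Forced revisits).** Let $E_i\in\mathcal G_i$ be events defined by the states in the window, and put $M=\sum_i\mathbb P(E_i)$. Let $g,\gamma>0$, and suppose that on $E_i$:

(i) $\mathbb P(Y_i(t)-X_i(t)\ge g\mid\mathcal G_i)\ge1/2$ for each $0\le t\le n$;

(ii) $\mathbb E[(X_i(n)-Y_i(n))^+\mid\mathcal G_i]\ge\gamma$.

If $\gamma M\ge2\rho$, then $\overline{\mathbb P}(\Delta\ge g)\ge M/(4(n+1))$.

*Proof.* The first time $\tau_i\ge0$ at which $i$ is pulled is $\mathcal G_i$-measurable. Also
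$$\Delta(n)\ge\sum_i\mathbf 1\{\tau_i>n\}(X_i(n)-Y_i(n))^+,$$
since at most one summand is positive. Averaging over the position of the window and using (ii) gives $\sum_i\overline{\mathbb P}(E_i,\tau_i>n)\le\rho/\gamma\le M/2$. By (i) at $t=\tau_i$, a window contains on average at least $M/4$ rounds with $\Delta\ge g$. ∎

**Proof of Theorem 1.** We use a small absolute constant $\varepsilon$ and large absolute constants $D_0$ and $N_0$, chosen in that order.

**Step 1: Choice of $m$ and $L$.** Put $D=u_k$. By Lemma 4, $\mathbb P(X^\star\ge D)\ge2c_0$ for an absolute constant $c_0>0$. With $y=D-\rho/c_0$, Markov's inequality gives
$$\overline{\mathbb P}(X_I\ge y)\ge c_0.\tag{7}$$
If $y\le D/2$, then $\rho\gtrsim u_k$ and we are done. Otherwise choose $2\le m\le k$ with $u_{m-1}<y\le u_m$, and put
$$L=\max\{1,\min\{\log(w_m/\rho),2\Lambda\}\}.$$
Then $u_k-u_m\lesssim\rho$ and $w_me^{-L}\le\rho+w_m\delta/h^2\lesssim\rho+\Gamma_{\rm near}$. It remains to bound $\Gamma_{\rm near}$ and $\Gamma_{\rm far}$ by $C\rho$.

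**Step 2: Low arms must be pulled.** Suppose $D\ge D_0$. We show that
$$\overline{\mathbb P}(X_I\le D/2)\gtrsim\frac{\delta}{q(y)\log D}.\tag{8}$$
Take $n$ from Lemma 7(c). Put $a'=\min\{a+1,n\}$, $\mathcal N=\overline{\mathbb E}a'\ge1$ and $e_D=\overline{\mathbb E}[a'\mathbf 1\{x>D^2\}]$.

If $b\le D^2$, then $e_D=0$. Otherwise $\log k\lesssim D^2$ by Lemma 3(b). Each pull with $x>D^2$ accounts for $a'$ distinct arm–round pairs at which the arm exceeded $D^2$ within the last $n$ rounds. So Lemma 5(c) gives $e_D\lesssim k(\log D)e^{-cD^4}$. Thus $e_D$ is as small as we wish when $D_0$ is large.

For $0\le z\le D$, Lemmas 8 and 7(c) give
$$\overline{\mathbb E}\sum_{j<a'}P^j(x,[z,b])\le Cq(z)\mathcal N+e_D.\tag{9}$$
Take $z=y$. Pulls with $a<n$ contribute to (7) at most the left side of (9). The other pulls contribute at most $Cq(y)+e_D$. Hence $\mathcal N\gtrsim1/q(y)$.

Taking $z=D/4$ in (9) gives $\overline{\mathbb E}\sum_{j<a'}P^j(x,[-b,D/4))\ge\mathcal N/2$. By Lemma 5(a), an arm below $D/4$ is at most $D/2$ at any given later time with probability at least $1/2$. Each summand is therefore at most $2P^a(x,[-b,D/2])$. So $\overline{\mathbb P}(X_I\le D/2)\ge\mathcal N/(4n)$, which proves (8).

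The left side of (8) is at most one, and $q(y)\lesssim e^{-D^2/8}$. Hence
$$D\lesssim h\sqrt\Lambda.\tag{10}$$
This bound also holds when $D<D_0$, because then $D\le\min\{b,D_0\}$.

**Step 3: Bounded $N$.** Suppose $N\le N_0$. Then $s\asymp h$, and (10) gives $\mathbb E\max_i|X_i|\lesssim D\lesssim h$. So with probability at least $1/2$, all $|X_i(t-1)|\le Ch$. On this event, the arms independently land in each of $[-b,-h/2]$, $[-h/4,h/4]$ and $[h/2,b]$ with probability at least $c$.

Condition on arm $I_{t-1}$ landing in the middle interval. The choice $I_t$ does not depend on the latest noise of the other arms. If $I_t=I_{t-1}$, another arm is at least $h/2$ with probability at least $c$. Otherwise the chosen arm is at most $-h/2$ with probability at least $c$. Thus $\rho\gtrsim h\gtrsim u_k$.

From now on $N>N_0$.

**Step 4: Staying near the boundary.** We prove that
$$w_m<s\Lambda^2\quad\Longrightarrow\quad\rho\gtrsim\delta\Lambda(\log\Lambda)/w_m\quad\text{and}\quad w_m\gtrsim s\sqrt\Lambda.\tag{11}$$
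Assume $w_m<s\Lambda^2$. By (10) and Lemma 3(a), $b-y\le b-u_{m-1}\lesssim w_m$. Hence $b\lesssim h\sqrt\Lambda$ and $\ell\ge sN^{0.9}$.

Put $\kappa=\max\{1,(b-y)/s\}\lesssim\Lambda^2$, and use Lemma 8 with $A=[b-s\kappa,b]$. Note that $\pi(A)\lesssim s\kappa f(b)$. Define
$$d=\frac{b-x}s,\quad z_j=d+\sqrt{j+1},\quad z=z_a,\quad\mathcal Z=\{N^{0.04}\le z\le N^{0.7}\},\quad\mathcal C=\overline{\mathbb E}[z\mathbf 1_{\mathcal Z}].$$
We bound $\mathcal C$ from below and then compare it with the regret.

*Transition bounds.* If $z_j\ge N^{0.1}$, then
$$p_j\lesssim\kappa\big((j+1)/z_j^3+N^{-0.8}\big).\tag{12}$$
When $j+1>N^{1.6}$ or $d\le\sqrt{j+1}$, this is Lemma 7(b). Otherwise $d\ge N^{0.1}/2$. Put $\eta=s\sqrt{j+1}$ and $x'=b-sd/2\ge0$. Since $\eta b\le N^{-0.1}$,
$$\alpha^{2j}(b-s\kappa)-\alpha^jx'\ge sd/2-s\kappa-\eta^2b>sd/4.$$
Monotonicity and Lemma 6 now give
$$p_j\,\pi([x,x'])\le\mathbb P(X(-j)\le x',X(0)\in A)\lesssim\pi(A)e^{-cd^2/(j+1)}.$$
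As $\pi([x,x'])\gtrsim sdf(b)$, this proves (12).

Next let $H\ge1$ and $N^{0.04}\le z\le N^{0.25}$. We claim that
$$\frac{a+1}z\le\frac zH+\frac{e^{CH}}\kappa T_0.\tag{13}$$
Only the case $a+1>z^2/H$ needs proof. For $a/2\le j\le a$ we then have $z^2/(4H)\le j\le z^2$ and $j\delta b\le sz$. Lemma 7(a), started from $b-sz\le x$, gives $p_j\ge e^{-CH}\kappa/z$. Summing over these $j$ proves (13).

*One inequality per scale.* Let $F(g)=\overline{\mathbb E}[T_0\mathbf 1\{z\le g\}]$, which is nondecreasing in $g$. Fix a power of two $g\in[N^{0.1},N^{0.3}]$. By (7) and (12),
$$F(g)\ge\overline{\mathbb E}[p_a\mathbf 1\{z\le g\}]\ge c_0-C\kappa N^{-0.1}\ge c_0/2.$$
Put $n=g^2$. If $z\le g$, then (12) gives $T_n\lesssim\kappa(a+1)/g$. If $z>g$, then (6) and (12) give
$$T_n-T_0\le C\kappa\big(g^2(a+1)/z^3+N^{-0.2}\big).$$
Let $\chi(r)=\min\{r,r^{-2}\}$. Lemma 8 yields
$$F(g)\lesssim\kappa\,\overline{\mathbb E}\Big[\frac{a+1}z\chi(z/g)\Big]+\kappa N^{-0.2}.$$
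Since $(a+1)/z\le z$, pulls outside $\mathcal Z$ contribute $O(\kappa N^{-0.02})$. Both error terms can be absorbed into $F(g)\ge c_0/2$, so
$$1\lesssim F(g)\lesssim\kappa\,\overline{\mathbb E}\Big[\frac{a+1}z\chi(z/g)\mathbf 1_{\mathcal Z}\Big].\tag{14}$$

*Summing the scales.* The sum of $\chi(z/g)$ over powers of two $g$ is bounded. Summing (14) over $g\in[N^{0.25},N^{0.3}]$ therefore gives $F(N^{0.25})\lesssim\kappa\mathcal C/\Lambda$.

Now sum (14) over $g\in[N^{0.1},N^{0.2}]$. For $z\le N^{0.25}$ use (13). For larger $z$ use $\sum_g\chi(z/g)\lesssim N^{-0.1}$. This gives
$$\Lambda\lesssim\kappa\mathcal C\big(1/H+e^{CH}/\Lambda+N^{-0.1}\big).$$
Taking $H=c\log\Lambda$ with $c$ small, we obtain $\mathcal C\gtrsim\Lambda(\log\Lambda)/\kappa$.

*Comparison with regret.* On $\mathcal Z$, we have $b-X_I\ge c'sz$ with conditional probability at least $1/2$, for a small absolute constant $c'$. If $a+1\le cd^2$ with $c$ small, this follows from Lemma 5(a). Otherwise $z\lesssim\sqrt{a+1}$, and it follows from Lemma 7(b). Thus
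$$s\,\mathcal C\lesssim\rho+sN^{0.7}\,\mathbb P\big(b-X^\star>c'sN^{0.04}/2\big).$$
Since $kf(b)\gtrsim1/w_m$, the probability is at most $\exp(-cN^{0.04}/\Lambda^2)$. The last term is negligible, so $\rho\gtrsim s\Lambda(\log\Lambda)/\kappa$.

Finally, $s\kappa\ge b-y\ge\rho$, so $\kappa^2\gtrsim\Lambda\log\Lambda$. Hence $\kappa>1$ and $s\kappa=b-y\lesssim w_m$. This proves (11).

In all cases we now have $w_m\gtrsim s\sqrt\Lambda$. In particular $b-y\ge s$, and so $q(y)\lesssim1/m$.

**Step 5: The term $\Gamma_{\rm near}$.** If $L<\log\Lambda$, then $\rho>w_m/\Lambda$. This gives $\rho\gtrsim\Gamma_{\rm near}$ when $w_m\ge s\Lambda^2$, and (11) covers the other case.

Before treating $L\ge\log\Lambda$, we record what follows whenever $L$ exceeds a large constant. Then $\rho\le w_me^{-L}$, and Lemma 3(a) forces $m\ge k/2$. So $w:=w_k$ satisfies $w\le w_m\le2w$. Put $y_1=u_{C_1k}$ and $y_2=u_{2C_1k}$, with $C_1$ a large absolute constant. Since $w\gtrsim s\sqrt\Lambda$, Lemmas 3 and 4 give
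$$y_2-y_1\asymp w,\qquad b-y_2\gtrsim w,\qquad f(y_1)\gtrsim\frac1{kw},\qquad\mathbb P(Y_i>y_1)\le\frac18.\tag{15}$$

Now let $L\ge\log\Lambda$. We may assume $\rho\le\delta\Lambda^2/w$, since otherwise $\rho\gtrsim\Gamma_{\rm near}$ already. Put $H=\varepsilon L$. For dyadic $g\in[sN^{1/3},sN^{2/3}]$, let $n=\lceil g^2/(H\delta)\rceil$ and
$$E_i=\Big\{0\le Y_i(n)\le y_1,\quad\min_{0\le t\le n}Y_i(t)\ge Y_i(n)-g,\quad3g\le Y_i(n)-X_i(0)\le4g\Big\}.$$
By (10), $n\delta(y_2+\mathbb E|Y_i|)\le g/\sqrt H$. Use stationarity, and apply Lemma 5(b) to the arm attaining $Y_i(0)$:
$$\mathbb E\big[Y_i(n)-\min_tY_i(t)\big]=\mathbb E\big[Y_i(0)-\min_tY_i(t)\big]\lesssim g/\sqrt H.$$
So the first two conditions of $E_i$ hold with probability at least $1/4$. The third places the independent variable $X_i(0)$ in a subinterval of $[-y_1,y_1]$ of length $g$. By (15), $M\gtrsim g/w$.

Condition (i) of Lemma 9 follows from Lemma 5(b), since $H$ is large. For (ii), apply Lemma 7(a) with target level $Y_i(n)+\min\{g,y_2-y_1\}$. This level exceeds $\alpha^nX_i(0)$ by at most $6g$. Also $v_n\asymp g^2/H$ and $b-X_i(0)\ge3g$. We may therefore take
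$$\gamma\gtrsim e^{-CH}\min\{g,w\}\min\{1,w/g\}.$$
Since $L\le2\Lambda$,
$$\gamma M\gtrsim e^{-CH}\frac{\min\{g,w\}^2}w\ge\rho\,e^{-CH}\min\Big\{\frac{e^L}2,\frac{N^{2/3}}{\Lambda^2}\Big\}\ge\rho\,e^{L/4-C\varepsilon L}.$$
So $\gamma M\ge2\rho$ for small $\varepsilon$ and large $N_0$. Lemma 9 gives $g\,\overline{\mathbb P}(\Delta\ge g)\gtrsim\delta L/w$.

There are $\asymp\Lambda$ values of $g$, and $\sum_gg\mathbf 1\{\Delta\ge g\}\le2\Delta$. Hence $\rho\gtrsim\delta\Lambda L/w\gtrsim\Gamma_{\rm near}$.

**Step 6: The term $\Gamma_{\rm far}$.** If $D<D_0$, then $u_m\asymp h$ and $f(u_m)\asymp1/h$. Thus $\Gamma_{\rm far}\asymp\delta L/w_m\le\Gamma_{\rm near}$.

Assume $D\ge D_0$. Then $u_m\asymp D$. Since $D^2\le2\log k$,
$$q(3D/4)\gtrsim e^{-0.3D^2}\ge k^{-0.6}.\tag{16}$$

*Case $L\le D$.* By (10), $L<2\Lambda$, so $\rho\ge w_me^{-D}\gtrsim k^{-2}$. By (16), $D\,\mathbb P(X^\star<3D/4)\le De^{-ck^{0.4}}\lesssim\rho$. On the other hand,
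$$\rho\ge\frac D4\big[\overline{\mathbb P}(X_I\le D/2)-\mathbb P(X^\star<3D/4)\big].$$
With (8) and $q(y)\lesssim1/m$, this gives $\rho\gtrsim m\delta D/\log D\gtrsim\Gamma_{\rm far}$.

*Case $L>D$.* Now $L$ is large, so (15) applies. Put $H=\varepsilon L\ge1$. Let $n$ be minimal with $r:=\alpha^{-2n}-1\ge D^2/H$. Since $\delta\le D^2/H$, we have $r\asymp D^2/H$ and $n\delta\asymp\log(1+r)\lesssim\log D$. Let
$$E_i=\Big\{0\le X_i(0)\le1,\quad Y_i(n)\le y_1,\quad\min_{0\le t\le n}Y_i(t)\ge D/2\Big\}.$$
Cover the window by $O(\log D)$ blocks of length $\lfloor1/(10\delta)\rfloor$. By (16) and Lemma 5(b), each arm stays above $D/2$ throughout a given block with probability $\gtrsim k^{-0.6}$. The last condition of $E_i$ thus fails with probability at most $C(\log D)e^{-ck^{0.4}}\le1/8$. Hence $M\gtrsim k$.

Condition (i) of Lemma 9 holds with $g=D/4$, by Lemma 5(a). Since $y_2\asymp D$, Lemmas 7(a) and 3(c) give
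$$P^n(0,[y_2,b])\gtrsim\sqrt{v_n}\,\bar\Phi(y_2)e^{-y_2^2/(2r)}\cdot\alpha^n\min\{1,b(b-y_2)\}\gtrsim\frac{\sqrt r}{1+r}\cdot\frac{e^{-CH}}k.$$
We have $1/L\le r\lesssim L^2$. So (ii) holds with $\gamma=(y_2-y_1)P^n(0,[y_2,b])$, and $\gamma M\gtrsim we^{-C\varepsilon L}/L$. Because $\rho\le2we^{-L}$, we get $\gamma M\ge2\rho$ for small $\varepsilon$ and large $D_0$. Lemma 9 gives $\rho\gtrsim Dk/n\gtrsim\Gamma_{\rm far}$.

Thus $\Gamma(m,L)\lesssim\rho$, which completes the proof. ∎

## Appendix C. Missing Proofs of Section 5

**Proof of Corollary 1.** We have $w_ke^{-2\Lambda}\lesssim\delta/w_k$, $\ 1/w_k\lesssim k/h$ and $\Gamma_{\rm far}\lesssim k\delta(u_k+\Lambda/u_k)$. If $k\le N^4$, these give $\Gamma(k,2\Lambda)\lesssim k\delta\Lambda^2/h$. Otherwise $u_k\lesssim h\sqrt k\le k\delta/h$, and the bound valid for every algorithm suffices. Finally, $\nu\delta/h=\alpha^2\sigma^2/\min\{R,\nu\}$. ∎

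**Proof of Corollary 2.** Here $f\asymp1/b$, $\ N\asymp R/(\alpha\sigma)$ and $\nu u_k\asymp R$. Also $\Gamma_{\rm far}\lesssim\Gamma_{\rm near}$. Hence
$$\frac{\nu\Gamma(m,L)}R\asymp\frac1m-\frac1k+\frac{e^{-L}}m+\frac{m\Lambda(L+\log\Lambda)}{N^2}.\tag{17}$$

Let $k\le k^\star$ and $r=N/k\ge\sqrt{\Lambda\log\Lambda}$. The claimed order of the minimum of (17) is $\Lambda(\log r)/(kr^2)$, which is $O(1/k)$. It is attained at $m=k$ and $L=2\log r$.

Conversely, if $m\le k/2$, then (17) is at least $1/k$. If $m>k/2$ and $L+\log\Lambda\ge\log r$, its last term is large enough. In the remaining case $e^{-L}/m\ge\Lambda/(kr)$, which also suffices.

Let $k\ge k^\star$. The choice $m=\lceil k^\star\rceil$, $L=1$ makes (17) of order $1/k^\star$. If $m\le k^\star/2$, then $1/m-1/k\ge1/k^\star$. For larger $m$, the last term is $\gtrsim1/k^\star$. ∎

**Proof of Corollary 3.** Here $N=\delta^{-1/2}$. For $2\le r\le k$, Lemma 3 gives
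$$u_r\asymp1/w_r\asymp\sqrt{\log r},\qquad u_k-u_r\asymp\log(k/r)/\sqrt{\log k}.$$

Let $k\le\delta^{-0.9}$. The claimed order of $\Gamma^\star$ is $O(\delta^{0.1}\Lambda^2)$, and it is attained at $m=k$, $L=2\Lambda$. If $m\le k/2$ or $L\le\Lambda/10$, then $\Gamma(m,L)\gtrsim\delta^{0.05}/\sqrt\Lambda$, which is of larger order. Otherwise $\Gamma_{\rm near}+\Gamma_{\rm far}$ has at least the claimed order.

Let $k\ge1/\delta$. For $m=\lceil1/(\delta\Lambda)\rceil$ and $L=1$, the last three terms of $\Gamma$ are $O(w_m)=O(u_k-u_m)$. This gives the upper bound.

For the lower bound put $m_1=1/(\delta\sqrt\Lambda)$. If $m>m_1$, then $\Gamma_{\rm far}\gtrsim m\delta\asymp(m/m_1)w_{m_1}\ge u_m-u_{m_1}$. So $\Gamma^\star\gtrsim u_k-u_{m_1}$, which has the claimed order. ∎

**Remark 1 (The case $\alpha\sigma>R$).** Here $\mathrm{Reg}^\star\asymp R$ for $k\ge3$, and $\mathrm{Reg}^\star\asymp R^2/(\alpha\sigma)$ for $k=2$.

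To see this, note that $s>b$. From any state, an arm lands at each of $\pm b$ with probability at least $\bar\Phi(2)$. It lands in $[-b/2,b/2]$, and also in $(-b,b)$, with probability of order $b/s$.

For $k\ge3$, with constant probability both $I_{t-1}$ and $I_t$ are at $-b$ in round $t$ while another arm is at $b$. For $k=2$, repeat an arm exactly when its revealed state is $b$. This rule loses only when that state is interior. Conversely, when the revealed state lies in $[-b/2,b/2]$, either choice loses at least $b/2$ with constant probability.

## Appendix D. Missing Proofs of Section 6

**Proof of Lemma 1.** For $y\ge0$, we have $U(x,a)<y$ exactly when $\alpha^ax<\alpha^{2a}y-\psi(v_a)$. Age zero causes no failure, since $U(x,0)=x$. Ages with $v_a>h^2$ occur only if $h=b$. For them $\psi(v_a)\ge2b$, so $U\ge b$.

Group the remaining ages by $\eta_j^2/4<v_a\le\eta_j^2$, where $\eta_j=2^{-j}h\ge s$. In group $j$,
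$$\psi(v_a)\ge\lambda_j\eta_j,\qquad\lambda_j=\tfrac12C_*\sqrt{L+\log(1+j)}.$$
By Lemma 6, the conditional probability of failure is at most $C\sum_je^{-c\lambda_j^2}$. This is at most $e^{-L}/4$ for large $C_*$.

For the second claim, $U\ge V$ and Lemma 5(a) give
$$X(0)-\widetilde X(0)\le\sum_j\Big(\max_{v\le\eta_j^2}B(v)-\lambda_j\eta_j\Big)^+.$$
The right side has expectation $O(\sum_j\eta_je^{-\lambda_j^2/2})=O(he^{-L})$. ∎

**Proof of Lemma 2.** Since $g\ge s$, Lemma 4 gives, atoms included,
$$\pi([y-g,y])\lesssim g\max f\le gf(y)+g^2\max|f'|,$$
where the maxima are over $[y-g,y]\cap[-b,b]$.

If $|y|\le1$, use $|f'|\lesssim1/h$ and $h^2+y^2\le2h$. If $|y|>1$ and $g\le|y|/2$, use $\max|f'|\lesssim e^{-y^2/10}$. In the remaining case $g^2/(h^2+y^2)\ge1/8$, and the claim is trivial.

The bound on $\mathbb E|Y|$ follows from $q\lesssim\bar\Phi$ and Lemma 3(b). For $1\le r\le m$, we have
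$$\mathbb P(Y<u_r)\le e^{-cm/r},\qquad f(u_r)\le(m/r)f(u_m).$$
So $f(Y)/f(u_m)$, which is at most $m$, has an exponential tail. Hence $\mathbb Ef(Y)\lesssim f(u_m)=1/(mw_m)$.

Finally, $u_{\sqrt m}\gtrsim D$ and $D\lesssim h\sqrt{\log m}$. Therefore
$$\mathbb E(h^2+Y^2)^{-1}\lesssim D^{-2}+h^{-2}e^{-c\sqrt m}\lesssim D^{-2}.\qquad∎$$
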